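# A Sharp Information Bound and a Phase Transition for Unbiased Estimation in High Dimensional Fixed-Design Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections for logistic regression are most needed when the number of variables $p$ is a sizeable fraction of the sample size $n$. We determine when the bias can be removed in this regime, and at what cost in variance, for every fixed design satisfying a boundedness and an incoherence condition. The smallest mean squared error of an asymptotically unbiased estimator is obtained from the Cramér–Rao formula by replacing its weights with the limit of an explicit monotone recursion. A reweighted least squares algorithm attains this value. When the value is infinite, no estimator with bounded risk is asymptotically unbiased. This is the case for every such design once $p/n$ exceeds a universal constant, about $0.4795$. For designs with independent entries we obtain the exact transition curve, which lies strictly below the Candès–Sur curve for the existence of the maximum likelihood estimator.

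## 1. Introduction

The Maximum Likelihood Estimator (MLE) of a logistic regression can be badly biased when $p/n$ is not small. Common remedies include the adjusted score of Firth (1993) and the Iterative Bootstrap (IB) of Kuk (1995). Guerrier et al. (2019) proposed an ambitious goal for such methods, called Phase Transition (PT) unbiasedness: with the covariates held fixed, $\|\mathbb E[\hat\theta]-\theta\|_2$ should be zero beyond some sample size. In their simulations, with $p/n$ up to $0.1$, the IB indeed shows almost no bias.

In the logistic model this goal cannot be met exactly. The expectation of any estimator is a bounded real-analytic function of $\theta$, so it cannot equal $\theta$ on an open set. (Lemma 1 of Guerrier et al., from which they deduce exact unbiasedness, fails for $f(n)=e^{-n}$ and $g(n)=1/n$.) The question behind the proposal remains. If $p$ is proportional to $n$, can the norm of the bias tend to zero while the variance stays bounded, and how small can that variance be?

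Existing theory does not answer this question. Guarantees for the IB (Zhang et al., 2022), the jackknife (Lin et al., 2024) and higher-order corrections (Chang and Kuchibhotla, 2026) require $p/n\to0$. In the proportional regime, Sur and Candès (2019) and Zhao et al. (2022) show that a rescaled MLE is correctly centred *on average over a Gaussian design*. This does not control the bias given the observed design. The conjecture of Kosmidis and Zietkiewicz (2023) on Firth's estimator also concerns an aggregate bias.

We keep the design fixed and let the parameter range over a region described by a Gaussian law $\Pi=\mathcal N(\theta_0,\tau^2I_p/n)$. Here $\tau>0$ is a constant, which may be small or large.

**Definition 1.** *An estimator $\hat\theta$ is asymptotically unbiased if $\|\mathbb E_\theta[\hat\theta]-\theta\|_2\to0$ in $\Pi$-probability. Its risk matrix is*
$$R(\hat\theta)=\int\mathbb E_\theta\big[(\hat\theta-\theta)(\hat\theta-\theta)^T\big]\,d\Pi(\theta),$$
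*and its risk is $\operatorname{tr}R(\hat\theta)$.*

In Section 2 we construct from the design an increasing sequence of matrices $V_0\preceq V_1\preceq\cdots$, starting at the inverse of the averaged Fisher information. In Section 3 we prove that each $V_k$ is a lower bound for the risk matrix of asymptotically unbiased estimators, and that the limiting risk is attained. A phase transition occurs where this limit becomes infinite. In Section 4 we compute it for designs with independent entries.

Several ingredients come from earlier work.

- The lower bound uses higher derivatives of the likelihood, as in Bhattacharyya (1946), Waterman and Lindsay (1996) and Bonhomme et al. (2024).
- The estimator applies the conditional score of Stefanski and Carroll (1987), designed for measurement error, to leave-one-out predictions.
- Both constructions are recursions of the type introduced by Opper and Winther (2001) and Ma and Ping (2017). Such recursions have been analysed for randomised matrices by Dudeja et al. (2023) and Wang et al. (2024). We prove the version for deterministic matrices that is needed here.

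## 2. Mathematical Setup

Let $X$ be a deterministic $n\times p$ matrix with rows $x_i^T$. The responses $Y_i\in\{0,1\}$ are independent, with
$$\Pr(Y_i=1)=\sigma(\eta_i),\qquad \eta=X\theta,\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
We write $G=XX^T/n$ and $P=X(X^TX)^{-1}X^T$. Estimators may be randomised and may depend on $X$ and $\Pi$. Any nondegenerate Gaussian law takes the form of $\Pi$ after a linear change of parameter.

**Assumption A.** *There is a constant $c>0$ such that the eigenvalues of $X^TX/n$ lie in $[c,1/c]$ and, for all $i$, $c\le P_{ii}\le1-c$ and $|x_i^T\theta_0|\le1/c$.*

Assumption A makes $p$ proportional to $n$. The leverages need not be equal. Under $\Pi$, the predictor $\eta_i$ is normal with mean $o_i=x_i^T\theta_0$ and variance $\gamma_i^2=\tau^2G_{ii}$.

**Assumption B.** *For every $k\ge0$, uniformly over diagonal matrices $D_1,\dots,D_k$ with entries in $[-1,1]$,*
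$$\frac1n\sum_{i\ne j}(GD_1G\cdots D_kG)_{ij}^4\to0 .$$

The rows of these products have bounded norm. Assumption B says that their off-diagonal mass is spread over many entries. It excludes, for example, designs in which every row is repeated. It holds for almost every draw from a wide class of distributions.

**Proposition 1.** *Let $p\le n$ and let the rows of $X$ be independent, with $\mathbb E\exp\{(a^Tx_i)^2/C\}\le2$ for a constant $C$, all $i$ and all unit vectors $a$. Then Assumption B holds almost surely.*

The rows need not be centred or identically distributed, and their coordinates may be dependent.

The bound is built from a scalar experiment attached to each observation. Draw $\eta\sim\mathcal N(o_i,\gamma_i^2)$ and $Y\sim\text{Bernoulli}(\sigma(\eta))$. Suppose that we also see $\omega=\eta+\sqrt\lambda Z$, with $Z$ an independent standard normal variable. Define
$$m_i(\lambda)=\tfrac14e^{-\lambda/8}\,\mathbb E\big[\operatorname{sech}(\eta/2)\operatorname{sech}(\omega/2)\big],\qquad v_i(\lambda)=\frac1{m_i(\lambda)}-\lambda. \tag{1}$$
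Lemma 1 in Appendix B shows that $v_i$ is nondecreasing, and that $v_i(\lambda)$ is the mean squared error of an unbiased estimator of $\eta$ whose error is uncorrelated with $Z$.

For a vector $v$ of positive variances, let
$$V(v)=\Big(\sum_jx_jx_j^T/v_j\Big)^{-1},\qquad \Lambda_i(v)=x_i^T\Big(\sum_{j\ne i}x_jx_j^T/v_j\Big)^{-1}x_i .$$
These are the covariance matrix of weighted least squares and the variance of its $i$th leave-one-out prediction. Starting from $\lambda^{(0)}=0$, define
$$v^{(k)}_i=v_i(\lambda^{(k)}_i),\qquad \lambda^{(k+1)}=\Lambda(v^{(k)}),\qquad V_k=V(v^{(k)}). \tag{2}$$
All the maps involved are monotone, so $\lambda^{(k)}$ and $V_k$ increase with $k$. We set
$$\mathcal R=\lim_{k\to\infty}\limsup_{n\to\infty}\operatorname{tr}V_k\in(0,\infty].$$

## 3. Main Results

Assumptions A and B are in force throughout this section, and $Q$ denotes any sequence of positive semidefinite $p\times p$ matrices with bounded norm. The proofs are in the appendices.

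### 3.1. Information Bound

**Theorem 1.** *If $\hat\theta$ is asymptotically unbiased and has bounded risk, then for every $k$,*
$$\liminf_{n\to\infty}\big\{\operatorname{tr}QR(\hat\theta)-\operatorname{tr}QV_k\big\}\ge0 .$$

The case $k=0$ is an averaged Cramér–Rao bound. For larger $k$, the proof uses a polynomial in the derivatives of the likelihood whose degree grows with $k$. When $p$ is fixed such terms are of lower order, but here they change the leading term.

**Remark 1.** The theorem also applies under uniform requirements. Suppose that the bias tends to zero and the mean squared error is bounded, both uniformly on a ball of radius $r$ around $\theta_0$. Project $\hat\theta$ onto the concentric ball of radius $n$. On the small ball, this does not increase the error and changes the bias by $O(1/n)$. For $\tau<r$, the complement of the small ball has exponentially small $\Pi$-mass. Hence the maximal mean squared error on the small ball is at least $\operatorname{tr}V_k-o(1)$.

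### 3.2. An Estimator Attaining the Bound

We use two working responses in the scalar experiment. The first is based on the conditional score:
$$z^C=\omega+\frac{Y-\sigma(\Delta)}{m_i(\lambda)},\qquad \Delta=\omega+\lambda(Y-\tfrac12).$$
The second serves only to start the algorithm. Let $u=\mathbb E[\eta\mid\omega]$ and $\nu=\operatorname{var}(\eta\mid\omega)=\gamma_i^2\lambda/(\gamma_i^2+\lambda)$. For $\lambda=\infty$, take $u=o_i$ and $\nu=\gamma_i^2$. With $\mathsf p(y\mid\eta)$ denoting the Bernoulli likelihood, put
$$q(u,y)=\partial_u\log\mathbb E\,\mathsf p(y\mid u+\sqrt\nu Z),\qquad I=\mathbb E\,q(u,Y)^2,$$
$$z^B=u+q(u,Y)/I,\qquad v_i^B(\lambda)=1/I-\nu .$$

Start from $\lambda_i=\infty$ for all $i$. For $t=0,\dots,2k$, do the following.

1. If $t<k$, set $(z_i,v_i)=(z^B,v_i^B)$. Otherwise set $(z_i,v_i)=(z^C,v_i)$. Both are evaluated at $(\omega_i,Y_i,\lambda_i)$.
2. Regress $z$ on $X$ with weights $1/v_i$. Replace $\omega_i$ by the $i$th leave-one-out prediction and $\lambda_i$ by $\Lambda_i(v)$.

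Let $\hat\theta_k$ be the coefficient vector of the last regression.

**Theorem 2.** *There are $k_0$ and $\delta>0$, depending only on $c$ and $\tau$, such that for every $k\ge k_0$,*
$$\limsup_{n\to\infty}\big\{\operatorname{tr}QR(\hat\theta_k)-\operatorname{tr}QV_{2k}\big\}\le0,$$
$$\limsup_{n\to\infty}\int\big\|\mathbb E_\theta[\hat\theta_k]-\theta\big\|_2^2\,d\Pi\le(1-\delta)^k\limsup_{n\to\infty}\operatorname{tr}V_{2k}.$$

**Remark 2.** A fixed point of the second phase solves
$$\sum_ix_i\{Y_i-\sigma(\Delta_i)\}=0,\qquad \Delta_i=x_i^T\theta+\lambda_i\{\sigma(\Delta_i)-\tfrac12\}.$$
Expanding to first order in $\lambda_i$ gives the equations of Firth (1993), with $\lambda_i\sigma'(x_i^T\theta)$ in the role of the leverage.

### 3.3. Phase Transition

Let $\kappa_i=\max_{\lambda>0}\lambda m_i(\lambda)$.

**Theorem 3.**

1. *An asymptotically unbiased estimator with bounded risk exists if and only if $\mathcal R<\infty$. In that case, the minimum of $\limsup_n\operatorname{tr}R(\hat\theta)$ over such estimators equals $\mathcal R$.*
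2. *If $\limsup_n(p-\sum_i\kappa_i)/n>0$, then $\mathcal R=\infty$. In particular, this holds for every design and every $\Pi$ when*
$$\limsup_n\frac pn>\kappa^*:=\max_{\lambda>0}\frac\lambda4e^{-\lambda/8}\,\mathbb E\operatorname{sech}(\sqrt\lambda Z/2).$$
3. *If there is a fixed $\lambda$ such that $\max_iP_{ii}\le\lambda\min_im_i(\lambda)$ for all large $n$, then $\mathcal R<\infty$.*

Numerically, $\kappa^*\approx0.4795$, or about $2.0855$ observations per parameter. The same number is the threshold at which approximate message passing recovers a binary vector from noiseless random measurements (Jeon et al., 2015, Table I, QPSK entry). There it describes one algorithm. Here it restricts all estimators, whatever their computational cost. In particular, it restricts any IB-estimator with values in a ball of fixed radius around $\theta_0$, whatever the initial estimator and the number of simulations.

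For a general design, the estimator of Theorem 2 uses $\theta_0$ and $\tau$, and its bias is controlled for all but a vanishing $\Pi$-fraction of parameters. We do not prove uniformity over all parameters, nor a rate in $n$. For Gaussian designs, Corollary 2 gives a data-driven estimator that is valid at each parameter value.

## 4. Application: Designs with Independent Entries

Let $\theta_0=0$ and $p/n\to\kappa\in(0,1)$, and write $\gamma^2=\tau^2\kappa$ for the signal strength. Let $m_\gamma$ be the function in (1) for $\eta\sim\mathcal N(0,\gamma^2)$, and put
$$\kappa_U(\gamma)=\max_{\lambda>0}\lambda m_\gamma(\lambda),\qquad \lambda_*(\kappa,\gamma)=\inf\{\lambda>0:\lambda m_\gamma(\lambda)=\kappa\}.$$
Thus $\lambda_*=\infty$ exactly when $\kappa>\kappa_U(\gamma)$.

For Gaussian designs, Candès and Sur (2020, Theorem 2) show that the threshold in $\kappa$ for the existence of the MLE is
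$$\kappa_{\rm MLE}(\gamma)=\min_t\mathbb E\{t(2Y-1)\eta/\gamma-Z\}_+^2 .$$

**Corollary 1.** *Let the entries of $X$ be independent copies of a sub-Gaussian variable with mean zero and variance one. For almost every sequence of designs, $\mathcal R=\lambda_*(\kappa,\gamma)$. Hence asymptotically unbiased estimation with bounded risk is possible if and only if $\kappa\le\kappa_U(\gamma)$. Moreover, $\kappa_U(\gamma)<\kappa_{\rm MLE}(\gamma)$.*

The transition is discontinuous, since the optimal risk stays bounded up to $\kappa_U$ and is infinite beyond it. For weak signals it reaches about $6$ at the threshold, where the Cramér–Rao bound is about $3.7$. Between the two curves, the MLE of a Gaussian design exists, but no correction removes its bias given the design while keeping the risk bounded.

**Corollary 2.** *Let $X$ have independent standard normal entries, and let $\Theta=\{\gamma_1\le\|\theta\|_2\le\gamma_2\}$ with $0<\gamma_1<\gamma_2$. Consider the requirement*
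$$\sup_{\theta\in\Theta}\mathbb E\big\|\mathbb E_\theta[\hat\theta\mid X]-\theta\big\|_2^2\to0. \tag{3}$$

1. *Every estimator satisfying (3) has $\liminf_n\sup_\Theta\mathbb E_\theta\|\hat\theta-\theta\|_2^2\ge\lambda_*(\kappa,\gamma_2)$.*
2. *If $\kappa<\kappa_U(\gamma_2)$, there is a single estimator satisfying (3) for which $\mathbb E_\theta\|\hat\theta-\theta\|_2^2\le\lambda_*(\kappa,\|\theta\|_2)+o(1)$, uniformly on $\Theta$.*

## Appendix A: Notation and Organisation of the Appendices

Appendix B treats the scalar experiment and Appendix C proves a limit theorem for recursions. Theorems 1 and 2 are proved in Appendices D and E, and the remaining results in Appendix F. Constants $C$ may depend on the number of iterations, but not on $n$ or $i$.

A sequence of $n\times n$ matrices $M$ is called:

- *bounded* if $\|M\|_{\rm op}\le C$;
- *diffuse* if it is bounded and $\mathbb E\sum_{i,j}M_{ij}^4=o(n)$;
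- *negligible* if its nuclear norm satisfies $\|M\|_*=o(n)$.

A bounded deterministic sequence is negligible if and only if $\|M\|_F^2=o(n)$, and it is then diffuse. The symbol $\circ$ denotes the entrywise product.

Let $\mathcal A$ be the algebra generated by $G$ and the bounded diagonal sequences, closed under $\sup_n\|\cdot\|_{\rm op}$. Since $\sum M_{ij}^4\le n\|M\|_{\rm op}^4$, Assumption B implies that every element of $\mathcal A$ has a diffuse off-diagonal part. By polynomial approximation, $\mathcal A$ contains $P$ and $G^{1/2}$.

Let $v$ have entries bounded above and away from zero. Put $W=\operatorname{diag}(1/v)$, $K=XV(v)X^T$ and $H=KW$. The matrix $K$ inverts $PWP$ on the range of $P$, so a Neumann series shows that $K\in\mathcal A$. The Sherman–Morrison formula gives
$$1/K_{ii}=1/\Lambda_i(v)+1/v_i. \tag{A.1}$$
Define
$$B(v)=(I-\operatorname{diag}H)^{-1}(H-\operatorname{diag}H),\qquad B'(v)=(\operatorname{diag}K)^{-1}K-I .$$
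Both belong to $\mathcal A$ and have zero diagonal. The matrix $B(v)$ maps responses to leave-one-out predictions, so $B(v)X=X$. From $KWK=K$ and (A.1),
$$\sum_jB(v)_{ij}^2v_j=\Lambda_i(v),\qquad \sum_jB'(v)_{ij}^2/v_j=1/\Lambda_i(v). \tag{A.2}$$

The map $\Lambda$ is monotone and homogeneous of degree one, with $\Lambda_i(\mathbf 1)=P_{ii}/(1-P_{ii})$. It is therefore nonexpansive for the metric $\max_i|\log(v_i/\tilde v_i)|$. For fixed $k$, the entries of $v^{(k)}$ and $\lambda^{(k+1)}$ lie in a compact subset of $(0,\infty)$.

## Appendix B: The Scalar Experiment

We drop the index $i$ and take $0<\lambda<\infty$.

**Lemma 1.**

1. *The error $e=z^C-\eta$ satisfies $\mathbb E[e\mid\eta]=0$, $\mathbb E[eZ]=0$, $\mathbb Ee^2=v(\lambda)$ and*
$$\mathbb E\operatorname{var}(e\mid\eta,\omega)\ge v(\lambda)\,\mathbb E\sigma'(\eta).$$
*Moreover, $v$ is nondecreasing, $v\ge4$ and $\lambda m(\lambda)\le\kappa^*<1/2$.*

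2. *The minimum of $\mathbb E\{Y-\sigma(\eta)-h\}^2$ over functions $h(\eta,\Delta)$ with $\mathbb E[h\mid\eta]=0$ and $\mathbb E[hZ]=0$ equals $1/v(\lambda)$.*

3. *The error $z^B-\eta$ has mean zero and variance $v^B(\lambda)$, and is uncorrelated with $\eta$ and $Z$. This also holds for $\lambda=\infty$. Moreover, $v^B(0)=v(0)$, $v^B(\lambda)<v(\lambda)$ and*
$$0\le\frac{d\log v^B}{d\log\lambda}\le\frac{\gamma^2}{\gamma^2+\lambda}.$$

*Proof.* **Part 1.** Given $(\eta,Y)$, the variable $\Delta$ is $\mathcal N(\eta+\lambda(Y-\frac12),\lambda)$. Bayes' formula gives $\Pr(Y=1\mid\eta,\Delta)=\sigma(\Delta)$. The density of $\Delta$ given $\eta$ is the $\mathcal N(\eta,\lambda)$ density multiplied by $e^{-\lambda/8}\cosh(\Delta/2)/\cosh(\eta/2)$.

Hence $\psi=Y-\sigma(\Delta)$ has $\mathbb E[\psi\mid\eta]=0$ and
$$m(\eta,\lambda):=\mathbb E[\psi^2\mid\eta]=\mathbb E[\sigma'(\Delta)\mid\eta]=\tfrac14e^{-\lambda/8}\operatorname{sech}(\eta/2)\,\mathbb E[\operatorname{sech}(\omega/2)\mid\eta].$$
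This function has mean $m=m(\lambda)$, is even in $\eta$ and decreases in $|\eta|$. In particular $\lambda m\le\kappa^*$. Gaussian integration by parts gives $\mathbb E[\psi Z]=-\sqrt\lambda m$. The three moment identities follow from $e=\sqrt\lambda Z+\psi/m$.

For fixed $\omega$, the values $\psi_1,\psi_0$ of $\psi$ at $Y=1,0$ have opposite signs. Thus $(\psi_1-\psi_0)^2\ge\mathbb E[\psi^2\mid\eta,\omega]$, and
$$\mathbb E\operatorname{var}(e\mid\eta,\omega)\ge m^{-2}\,\mathbb E[\sigma'(\eta)m(\eta,\lambda)]\ge m^{-1}\mathbb E\sigma'(\eta)\ge v\,\mathbb E\sigma'(\eta).$$
The middle step holds because both factors decrease in $|\eta|$.

Given $\eta$, observing $\Delta$ is equivalent to observing $Y+Z/\sqrt\lambda$. So $m(\lambda)$ is a minimum mean squared error in Gaussian noise. Its derivative is $-\mathbb E[\operatorname{var}(Y\mid\eta,\Delta)^2]$ (Guo et al., 2011), which is at most $-m^2$. Hence $v'\ge0$ and $v\ge v(0)\ge4$.

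Finally, estimate $Y$ by clipping $Y+(Z-t\eta/\gamma)/\sqrt\lambda$ to $[0,1]$. This gives, for every $t$,
$$\lambda m(\lambda)\le\mathbb E\min\big[\{t(2Y-1)\eta/\gamma-Z\}_+^2,\lambda\big]<\mathbb E\{t(2Y-1)\eta/\gamma-Z\}_+^2 . \tag{B.1}$$
With $t=0$ the argument applies to any law of $\eta$, and shows that $\kappa^*<1/2$.

**Part 2.** Let $\ell=Y-\sigma(\eta)$. Let $\tilde\ell$ and $\tilde Z$ be the projections of $\ell$ and $Z$ on the functions of $(\eta,\Delta)$ with zero mean given $\eta$. This space contains $\ell+Z/\sqrt\lambda$, and $\ell-\tilde\ell=\psi$. Hence $Z-\tilde Z=-\sqrt\lambda\psi$, so that $\mathbb E\tilde Z^2=1-\lambda m$ and $\mathbb E\tilde\ell\tilde Z=\sqrt\lambda m$. The constrained minimum is therefore $m+\lambda m^2/(1-\lambda m)=1/v$.

**Part 3.** We have $\mathbb E[q\mid u]=0$, $\mathbb E[\eta\mid\omega,Y]=u+\nu q$ and $\mathbb E\,\partial_uq=-I$. These identities give the mean, the variance and the two orthogonality relations.

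The difference $z^C-z^B$ is a function of $(\omega,Y)$ orthogonal to $1$, $\eta$ and $\omega$. It is thus orthogonal to $u$ and $u+\nu q$, and hence to $z^B-\eta$. It is nonzero because it is unbounded in $\omega$. Therefore $v>v^B$.

Now regard $I$ as a function of $\nu$. With $h=\mathbb E\,\mathsf p(y\mid u+\sqrt\nu Z)$, it is the integral of $\sum_y(\partial_uh)^2/h$ against $\mathcal N(o,\gamma^2-\nu)$. Since $h$ solves the heat equation,
$$(\partial_\nu-\tfrac12\partial_u^2)\{(\partial_uh)^2/h\}=-h(\partial_uq)^2,$$
and so $I'=-\mathbb E(\partial_uq)^2$.

Jensen's inequality gives $I'\le-I^2$, so $v^B$ is nondecreasing. Next, $h$ is log-concave in $u$, and $\operatorname{var}(\eta\mid\omega,Y)=\nu+\nu^2\partial_uq\ge0$. Thus $0\le-\partial_uq\le1/\nu$. It follows that $I'\ge-I/\nu$, so $\nu I$ is nondecreasing.

As $v^B=\nu\{1/(\nu I)-1\}$, its logarithmic derivative in $\lambda$ is at most that of $\nu$, which is $\gamma^2/(\gamma^2+\lambda)$. At $\nu=0$ we have $I=\mathbb E\sigma'(\eta)$, so $v^B(0)=v(0)$. ∎

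## Appendix C: Recursions with Deterministic Matrices

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors of fixed dimension, and let $\alpha_1,\dots,\alpha_n$ lie in a fixed compact set. Let $B_0,\dots,B_T\in\mathcal A$ have zero diagonals. Consider
$$e_i^t=f_t(\alpha_i;\xi_i^0,\dots,\xi_i^{t-1},g_i),\qquad \xi^t=B_te^t .$$
Each $f_t(\alpha;x,g)$ has polynomial growth and, for every $(\alpha,x)$, is continuous at $(\alpha,x,g)$ for almost every $g$.

The *Gaussian counterparts* are defined recursively. For each $i$, the vector $(\check\xi_i^t)_t$ is centred, Gaussian and independent of $g_i$. We put $\check e_i^t=f_t(\alpha_i;\check\xi_i^0,\dots,\check\xi_i^{t-1},g_i)$ and require
$$\mathbb E\,\check\xi_i^s\check\xi_i^t=\sum_j(B_s)_{ij}(B_t)_{ij}\,\mathbb E\,\check e_j^s\check e_j^t .$$

**Lemma 2.** *Suppose that*

*(i) $\mathbb E\check e_i^t=0$ and $\mathbb E\,\check e_i^t\check\xi_i^s=0$ for all $i$ and $s<t$;*

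*(ii) for each $t$, either $f_t$ has linear growth or $\sum_i\mathbb E(e_i^t)^4=O(n)$.*

*Then $\mathbb E[e^s(e^t)^T]-\operatorname{diag}(\mathbb E\,\check e_i^s\check e_i^t)$ is negligible for all $s,t$.*

*Proof.* Write $g=(g_1,\dots,g_n)$.

**Step 1: alternating products are diffuse.** Let $A_0,\dots,A_k$ be deterministic and diffuse. Let $D_1(g),\dots,D_k(g)$ be bounded diagonal matrices with mean zero, whose diagonals have Jacobians $J_r(g)$ of bounded operator norm. We show by induction on $k$ that $L=A_0D_1A_1\cdots D_kA_k$ is diffuse.

For each $r$, factor $L=L_rD_rR_r$. Then
$$\|\nabla L_{ij}\|^2\le C\sum_r\big[(L_r\circ L_r)(R_r\circ R_r)\big]_{ij}.$$
We use the Gaussian inequality $\mathbb E(F-\mathbb EF)^4\le C\,\mathbb E\|\nabla F\|^4$ and the bound $\|R_r\circ R_r\|_{\rm op}\le C$. Since each $L_r$ is a shorter product,
$$\sum_{i,j}\mathbb E(L_{ij}-\mathbb EL_{ij})^4\le C\sum_r\mathbb E\|L_r\circ L_r\|_F^2=o(n).$$

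For the mean, write $L=A_0D_1L'$, and factor $L'=L_r'D_rR_r$ for $r\ge2$. Recall that $\operatorname{cov}(F_1,F_2)=\mathbb E\langle\nabla F_1(\tilde g),\nabla F_2(g)\rangle$. Here $\tilde g=Ug+\sqrt{1-U^2}g'$, with $U$ uniform on $[0,1]$ and $g'$ an independent copy of $g$. As $D_1$ is centred,
$$\mathbb E[D_1L']=\sum_{r\ge2}\mathbb E\Big[\big\{(J_1(\tilde g)J_r(g)^T)\circ L_r'\big\}R_r\Big].$$
By the Cauchy–Schwarz inequality, the entrywise product of a bounded and a diffuse matrix has expected squared Frobenius norm $o(n)$. Hence $\mathbb EL$ is negligible for $k\ge1$, and $L$ is diffuse.

**Step 2: normality.** Call a recursion *smooth* if its functions, which may depend on $i$, have uniformly bounded first and second derivatives, and if $e_i^t$ and $\partial f_t/\partial x_s$ have mean exactly zero at every $i$. In this step the matrices $B_t$ need only be diffuse.

Let $\Gamma^{t,s}$ be the derivative of $\xi^t$ with respect to an additive perturbation of $e^s$. It is a sum of products of the kind treated in Step 1. So $\epsilon_i=\max_{t,s,j}|\Gamma_{ij}^{t,s}|$ satisfies $\mathbb E\epsilon_i^4\to0$, uniformly over a set of $n-o(n)$ indices. Call these indices *good*.

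Let $J_{s,j}$ be the Jacobian of the arguments of $f_s$ at index $j$. The chain rule gives
$$\nabla^2\xi_i^t=\sum_{s,j}\Gamma_{ij}^{t,s}\,J_{s,j}^T(\nabla^2f_s)J_{s,j},\qquad \sum_jJ_{s,j}^TJ_{s,j}\preceq CI .$$
Thus $\|\nabla^2\xi_i^t\|_{\rm op}\le C\epsilon_i$. Likewise $\|\nabla\xi_i^t\|\le C$ and $\|\partial\xi_i^t/\partial g_j\|\le C\epsilon_i$.

By Chatterjee (2009, Theorem 2.2), the total variation distance between $F(g)$ and the normal law with the same mean and variance is at most
$$2\sqrt5\,\big(\mathbb E\|\nabla F\|^4\,\mathbb E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}\big/\operatorname{var}F .$$
Apply this to linear combinations of $(\xi_j,\xi_l,g_j,g_l)$, where $\xi_j=(\xi_j^t)_t$. Combinations with vanishing variance need no argument. Note also that $\operatorname{cov}(\xi_j^t,g_l)=\mathbb E\,\partial\xi_j^t/\partial g_l$.

We conclude that, uniformly over good $j,l$, the pair $(\xi_j,\xi_l)$ is asymptotically centred Gaussian and independent of $(g_j,g_l)$. All moments are bounded by Gaussian concentration.

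**Step 3: covariances.** Take a smooth recursion with $B_t\in\mathcal A$. We show by induction on $t$ that the off-diagonal part $N$ of $\mathbb E[e^s(e^t)^T]$ is negligible for $s\le t$. It is bounded by the Poincaré inequality.

For $r,r'<t$, the induction hypothesis shows that $\mathbb E[\xi^r(\xi^{r'})^T]$ is an element of $\mathcal A$ plus a bounded negligible matrix. So only $o(n)$ of its off-diagonal entries exceed any fixed level.

For good $j\ne l$ at which these covariances are small, $N_{jl}$ is small by Step 2. The other pairs, and the rows and columns that are not good, contribute $o(n)$ to $\sum N_{jl}^4$. Since $\sum N_{jl}^2\le Cn$, the matrix $N$ is diffuse.

We may therefore apply Step 2 with $N$ in place of $B_t$. For all but $o(n)$ indices, $(Ne^t)_j$ is asymptotically jointly Gaussian with $\xi_j^0,\dots,\xi_j^{t-1}$ and independent of $g_j$. Gaussian integration by parts and the centring of $\partial f_s/\partial x_r$ then give $\mathbb E[e_j^s(Ne^t)_j]\to0$. Summing over $j$ yields $\|N\|_F^2=o(n)$.

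**Step 4: approximation.** We prove by induction on $t$ that the lemma holds up to time $t$, and that $e^0,\dots,e^t$ can be approximated arbitrarily well by a smooth recursion with the same matrices. Distances are measured by $\limsup_n n^{-1}\mathbb E\|\cdot\|^2$.

Assume this up to time $t-1$. By Step 2 and the induction hypothesis, for all but $o(n)$ indices the law of $(\xi_i^0,\dots,\xi_i^{t-1},g_i)$ is within $o(1)$ of its Gaussian counterpart in quadratic Wasserstein distance. At a uniformly chosen index, the squared norm of this vector is uniformly integrable. By (ii), so is $(e_i^t)^2$.

The Gaussian laws and the $\alpha_i$ range over a compact set. We can therefore truncate and mollify $f_t$ into a function $\tilde f$ within $\delta$ of it in $L^2$, under each of these laws. Subtract $\mathbb E\tilde f+x^T\mathbb E\nabla_x\tilde f$, which is the projection of $\tilde f$ on affine functions of $x$. By (i), this costs at most another $\delta$.

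Weak convergence, almost sure continuity and uniform integrability transfer this bound to the actual law, on average over $i$. They also give
$$n^{-1}\sum_i|\mathbb Ee_i^se_i^t-\mathbb E\check e_i^s\check e_i^t|\to0 .$$

The modified function has bounded first and second derivatives. We can thus feed it sufficiently accurate smooth approximations of the earlier iterates, and recentre it exactly, at an arbitrarily small cost. Finally, $\|\mathbb E[ab^T]\|_*\le(\mathbb E\|a\|^2\,\mathbb E\|b\|^2)^{1/2}$, so the conclusion of Step 3 passes to the limit. ∎

Under $\Pi$ we can write $\eta=o+\tau G^{1/2}g^0$, where $g^0$ is one coordinate of the $g_i$. Splitting $\tau G^{1/2}$ into its off-diagonal and diagonal parts gives
$$\eta_i=o_i+\xi_i^0+\tau(G^{1/2})_{ii}\,g_i^0, \tag{C.1}$$
where $\xi^0$ is an iterate with input $e^0=g^0$. So the functions in Lemma 2 may depend on $\eta_i$, whose Gaussian counterpart is $\mathcal N(o_i,\gamma_i^2)$.

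## Appendix D: Proof of the Information Bound

Replacing $\hat\theta$ by its conditional mean given $Y$, we may assume that it is not randomised. Fix $k$ and $\epsilon>0$. For a small $\rho>0$, split $\theta=\theta'+\theta''$ into independent parts
$$\theta'\sim\mathcal N(\theta_0,(1-\rho^2)\tau^2I/n),\qquad \theta''\sim\mathcal N(0,\rho^2\tau^2I/n).$$
Put $\eta'=X\theta'$.

**Step 1: a differential operator.** In the scalar experiment, define
$$S_j=\partial_u^j\Big[\frac{\mathsf p(Y\mid\eta+u)}{\mathsf p(Y\mid\eta)}\,e^{uZ/\sqrt\lambda-u^2/(2\lambda)}\Big]_{u=0}.$$
The bracket is $e^{u(Y+Z/\sqrt\lambda)}$ divided by its mean given $\eta$. So, given $\eta$, the functions $S_1,S_2,\dots$ span the centred polynomials in $\Delta$. These are dense among centred functions because $\Delta$ has Gaussian tails. Also $\mathbb E[S_jZ\mid\eta]=\lambda^{-1/2}\mathbf 1\{j=1\}$.

By Part 2 of Lemma 1, when $\rho=0$ there are finitely many bounded continuous functions $a_j$ such that
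$$\mathbb Ea_1(\eta')=0,\qquad |w-1/v_i(\lambda)|<\epsilon,\qquad w:=\mathbb E\Big\{Y-\sigma(\eta)-\sum_{j\ge1}a_j(\eta')S_j\Big\}^2. \tag{D.1}$$
By continuity and compactness, a single $\rho>0$ and a finite list of such choices serve for all $i$, all $n$ and all $\lambda$ in a given compact subset of $(0,\infty)$. Only the constant used to centre $a_1$ varies.

We now define polynomial maps $e^t:\mathbb C^n\to\mathbb C^n$ and weights $w^t$. Start with $e^0(s)=s$ and $w_i^0=\mathbb E\sigma'(\eta_i)$. Given $w^t$, put $B_t=B'(1/w^t)$. Choose $a_{ij}$ and $w_i^{t+1}$ from (D.1) with $\lambda=\Lambda_i(1/w^t)$, and set
$$e_i^{t+1}(s)=s_i-\sum_{j\ge1}a_{ij}(\eta_i')\big\{s_i+(B_te^t(s))_i\big\}^j. \tag{D.2}$$

We have $e^t(0)=0$. Moreover, $s-e^t(s)$ depends on $s$ only through $X^Ts$. This follows by induction from
$$s+B_te^t=(s-e^t)+(\operatorname{diag}K)^{-1}Ke^t .$$
Write $e=e^k$. Then $X^Te(s)=\mathcal D(X^Ts)$ for a polynomial map $\mathcal D$ without constant term.

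Put $V=V(1/w^k)$. Since $\Lambda$ is nonexpansive and the $v_i$ are equicontinuous on compact sets, $\sup_nn\|V-V_k\|_{\rm op}\to0$ as $\epsilon\to0$. It is thus enough to prove the bound with $V$ in place of $V_k$.

**Step 2: a moment bound.** Let $N$ be four times the largest degree of $e^0,\dots,e^k$. Suppose that, given $(\eta,\eta')$, the $s_i$ are independent complex variables with bounded moments and $\mathbb Es_i^a=0$ for $1\le a\le N$. We claim that
$$\sum_i\mathbb E|e_i^t(s)|^4=O(n). \tag{D.3}$$

We use the following result of Mingo and Speicher (2012). Take a connected multigraph without a bridge, with an $n\times n$ matrix on each edge, loops allowed. Sum the product of the corresponding entries over all labellings of the vertices. The modulus of the sum is at most $n$ times the product of the operator norms.

Expanding (D.2) writes $\sum_i|e_i^t|^4$ as a bounded number of such sums over rooted trees. Edges carry the matrices $B_t$. Vertices carry bounded coefficients and factors $s_j$ or $\bar s_j$. The subtree below any edge contains at least one factor, and its factors are either all unconjugated or all conjugated.

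Take the conditional expectation using the moment–cumulant formula. Each block of a partition of the factors identifies its vertices and contributes a bounded diagonal weight. If an edge remains a bridge, some block lies entirely below it, and the cumulant of that block is zero. So only graphs without bridges contribute, which proves (D.3).

Adding one edge for each factor shows that (D.3) also holds when $s=A\zeta$, with $A$ bounded and $\zeta$ a standard complex Gaussian vector.

**Step 3: covariance of the corrected score.** Let $\mathsf p=\prod_i\mathsf p(Y_i\mid\eta_i)$. Define $r=e(\nabla_\eta)\mathsf p/\mathsf p$, where $\eta'$ is held fixed when differentiating. Let $L$ be the Jacobian of $e$ at $s=0$. We claim that
$$\mathbb E[rr^T]-\operatorname{diag}(w^k)\quad\text{and}\quad\mathbb EL-I\quad\text{are negligible.} \tag{D.4}$$

Let
$$M_{ab}(\eta)=\sum_y\frac{\partial^a\mathsf p(y\mid\eta)\,\partial^b\mathsf p(y\mid\eta)}{\mathsf p(y\mid\eta)}.$$
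Then $M_{00}=1$ and, for $a,b\ge1$, $M_{a0}=0$ and $M_{ab}=\sigma^{(a)}\sigma^{(b)}/\sigma'$. These functions are bounded and continuous.

Given $(\eta,\eta')$, the mean of $rr^T$ is obtained by expanding $e(s)e(\bar s)^T$ and replacing each $s_i^a\bar s_i^b$ by $M_{ab}(\eta_i)$. These numbers are not the moments of a random variable, so we reach them by polynomial extrapolation.

Let $U_{ab}$ be the moments of the uniform law on the unit disc, and put $M^\mu=(1-\mu)U+\mu M$. The monomials $s^a\bar s^b$ with $a,b\le N$ are linearly independent on the disc. So a real polynomial perturbation of the uniform density, of size $O(\mu)$, has moments $M_{ab}^\mu(\eta)$ for $a,b\le N$. For $\mu$ in some interval $[0,\mu_0]$ this density is positive.

For such $\mu$, draw $s_i$ from this law as a continuous function of $\eta_i$ and new coordinates of $g_i$. We apply Lemma 2 to the real and imaginary parts of (D.2), representing $\eta'$ and $\eta-\eta'$ as in (C.1). Condition (ii) is (D.3).

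For condition (i), suppose that the counterpart $\check\xi_i$ of $(B_te^t)_i$ is circularly symmetric and independent of $(\eta_i,\eta_i',s_i)$. The next counterpart $\check e_i$ is a polynomial in $(s_i,\check\xi_i)$ without constant term. Hence $\check e_i$, $\check e_i^2$ and $\check e_i\check\xi_i$ have mean zero given $(\eta_i,\eta_i')$. Also
$$\mathbb E\big[\check e_i\overline{\check\xi_i}\big]=-\mathbb E|\check\xi_i|^2\,\mathbb Ea_{i1}(\eta_i')=0 .$$
Orthogonality to earlier iterates follows from joint normality. These identities also show that the next iterate is circularly symmetric and independent of $(\eta_i,\eta_i',s_i)$. The same holds for the first iterate, whose input is $s$.

Lemma 2 now shows that $\mathbb E[e(s)e(\bar s)^T]-\operatorname{diag}(w^k(\mu))$ is negligible for each $\mu\le\mu_0$. Here $w_i^0(\mu)=\mathbb EM_{11}^\mu(\eta_i)$, and $w_i^{t+1}(\mu)$ is the mean of the expression obtained from $|s-\sum_ja_{ij}(\eta_i')(s+\xi)^j|^2$ by the substitutions
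$$s^a\bar s^b\to M_{ab}^\mu(\eta_i),\qquad \xi^a\bar\xi^b\to\mathbf 1\{a=b\}\,a!\,c_i^a,\qquad c_i=\sum_j(B_t)_{ij}^2w_j^t(\mu).$$

Both matrices are polynomials in $\mu$ of degree bounded in $n$. Lagrange interpolation at finitely many points of $[0,\mu_0]$ shows that their difference is also negligible at $\mu=1$.

At $\mu=1$, the substitutions are the inner products of the functions $\partial^a\mathsf p/\mathsf p$ and of the Hermite polynomials $c_i^{a/2}\mathrm{He}_a(Z)$. By Leibniz' rule, $(s+\xi)^j$ then corresponds to $S_j$ with $\lambda=1/c_i$. By (A.2) and induction, $w^t(1)=w^t$. This proves the first half of (D.4).

At $\mu=0$, distinct monomials in $s$ are orthogonal, so $\mathbb E[e(s)\bar s^T]=\frac12\mathbb EL$. The Gaussian counterpart of its $i$th diagonal entry is $\frac12$, because $\mathbb Ea_{i1}(\eta_i')=0$. Since $s=e^0$, Lemma 2 gives the second half of (D.4).

**Step 4: the inequality.** Let $d(\theta)=\mathbb E_\theta[\hat\theta]-\theta$. We have $X^Tr=\mathcal D(\nabla_\theta)\mathsf p/\mathsf p$. The linear part of $\mathcal D$ is $J=X^TLX(X^TX)^{-1}$. Applying $\mathcal D(\nabla_\theta)$ to $\mathbb E_\theta[\hat\theta]=\theta+d(\theta)$ and averaging gives
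$$\mathbb E\big[(\hat\theta-\theta)^TQVX^Tr\big]=\operatorname{tr}(QV\,\mathbb EJ)+\sum_{a,b}(QV)_{ab}\,\mathbb E\big[\mathcal D_b(\nabla)d_a(\theta)\big].$$
Since $\|V\|_{\rm op}=O(1/n)$, the first term is $\operatorname{tr}QV+o(1)$ by (D.4).

In the second term, integrate by parts in $\theta''$. Let $\varphi$ be its density, let $\theta'''$ be an independent copy, and put $\Xi=n(\theta''+\mathrm i\theta''')/(\rho\tau)^2$. Comparing generating functions shows that $h(-\nabla)\varphi/\varphi=\mathbb E[h(\Xi)\mid\theta'']$ for every polynomial $h$. The second term therefore equals
$$\mathbb E\big[d(\theta)^TQVX^Te(s)\big],\qquad s=X(X^TX)^{-1}\Xi .$$

This $s$ is a circular Gaussian vector with bounded covariance, so $\|e(s)\|/\sqrt n$ is bounded in $L^4$ by Step 2. Also $\|QVX^T\|_{\rm op}=O(n^{-1/2})$, while $\|d(\theta)\|$ is bounded in $L^2$ and tends to zero in probability. Hence the second term tends to zero.

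Finally, (D.4) gives $\mathbb E\|Q^{1/2}VX^Tr\|^2=\operatorname{tr}QV+o(1)$. Therefore
$$0\le\mathbb E\big\|Q^{1/2}(\hat\theta-\theta-VX^Tr)\big\|^2=\operatorname{tr}QR(\hat\theta)-\operatorname{tr}QV+o(1).$$
Letting $\epsilon\to0$ proves Theorem 1. ∎

## Appendix E: Bias and Risk of the Estimator

**Step 1: the variances.** Let $\Psi^B(\lambda)=\Lambda\big((v_i^B(\lambda_i))_i\big)$. By Part 3 of Lemma 1, its values lie in a box $[c',C']^n$ with $c'>0$. On this box it is a strict contraction for the logarithmic metric, uniformly in $n$.

By compactness, $v_i\ge(1+\delta')v_i^B$ on $[c',C']$ for some $\delta'>0$. Monotonicity and homogeneity of $\Lambda$ give
$$\lambda^{(k)}\ge(1+\delta')(\Psi^B)^k(0),\qquad k\ge2 .$$
By the contraction property, $(\Psi^B)^k(\infty)\le(1+\delta')(\Psi^B)^k(0)$ once $k\ge k_0$.

So the first phase ends with $\lambda\le\lambda^{(k)}$. By monotonicity, the variances $v$ used in the last regression satisfy $v\le v^{(2k)}$. Hence $V(v)\preceq V_{2k}$.

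**Step 2: two copies of the data.** Draw $\theta\sim\Pi$ and two response vectors $Y,\tilde Y$, independent given $\theta$. Generate them by thresholding two further coordinates of $g_i$, and run the algorithm on each.

At every step, put $e=z-\eta$ and $\tilde e=\tilde z-\eta$. Since $B(v)X=X$, the next predictions satisfy $\omega-\eta=B(v)e$. With (C.1), this is a recursion as in Appendix C, and its functions have linear growth.

We check condition (i) by induction. Suppose that the counterpart of $\omega_i-\eta_i$ is $\mathcal N(0,\lambda_i)$ and independent of $\eta_i$. By Lemma 1, the next error has mean zero and variance $v_i$, and is uncorrelated with $\eta_i$ and $\omega_i-\eta_i$. By joint normality, it is then uncorrelated with $g_i^0$ and with all earlier iterates of both copies. So the next iterate is independent of $\eta_i$, and by (A.2) it has variance $\Lambda_i(v)$.

Lemma 2 shows that, up to negligible matrices,
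$$\mathbb E[ee^T]=\operatorname{diag}(v_i),\qquad \mathbb E[e\tilde e^T]=\operatorname{diag}(\varrho_iv_i),$$
where $\varrho_i$ is the correlation between the Gaussian counterparts of $e_i$ and $\tilde e_i$.

At the last step, $\hat\theta_k-\theta=V(v)X^TWe$, and this matrix has norm $O(n^{-1/2})$. The squared bias is the expected inner product of the errors of the two copies. Therefore
$$\operatorname{tr}QR(\hat\theta_k)=\operatorname{tr}QV(v)+o(1),$$
$$\int\|\mathbb E_\theta[\hat\theta_k]-\theta\|^2d\Pi\le\max_i|\varrho_i|\operatorname{tr}V(v)+o(1).$$

**Step 3: the copies decorrelate.** Let $\varrho=\max_i|\varrho_i|$ at some step. By (A.2), the standardised noises $Z,\tilde Z$ of the next predictions have correlation at most $\varrho$ in modulus.

In the second phase, put $\bar e(\eta,Z)=\mathbb E[z^C-\eta\mid\eta,Z]$. The two responses are independent given $\eta$, so the covariance of the next two errors is $\mathbb E[\bar e(\eta,Z)\bar e(\eta,\tilde Z)]$.

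Since $\mathbb E[\bar e\mid\eta]=0$, the Hermite expansion of $\bar e$ in $Z$ has no constant term. The covariance is thus at most $\varrho\,\mathbb E\bar e^2$ in modulus. By Part 1 of Lemma 1,
$$\mathbb E\bar e^2\le\{1-\mathbb E\sigma'(\eta_i)\}v_i\le(1-\delta)v_i ,$$
where $\delta>0$ depends only on $c$ and $\tau$. So each step of the second phase multiplies $\varrho$ by at most $1-\delta$. This proves Theorem 2. ∎

## Appendix F: Proofs of the Remaining Results

*Proof of Theorem 3.* **Part 1.** Theorem 1 shows that an asymptotically unbiased estimator with bounded risk has limiting risk at least $\mathcal R$. If $\mathcal R<\infty$, Theorem 2 shows that $\hat\theta_{k_n}$ is asymptotically unbiased and attains $\mathcal R$ when $k_n\to\infty$ slowly enough.

**Part 2.** By (A.1), the leverages for the variances $v^{(k)}$ satisfy
$$H_{ii}=\frac{\lambda_i^{(k+1)}}{v_i^{(k)}+\lambda_i^{(k+1)}}\le\lambda_i^{(k)}m_i(\lambda_i^{(k)})+\frac{\lambda_i^{(k+1)}-\lambda_i^{(k)}}4 .$$
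They sum to $p$. Summing also over the first $k$ steps gives $4k(p-\sum_i\kappa_i)\le\sum_i\lambda_i^{(k)}$.

By (A.1) and Lemma 1,
$$x_i^TV_kx_i\ge\lambda_i^{(k)}\{1-\lambda_i^{(k)}m_i(\lambda_i^{(k)})\}\ge\lambda_i^{(k)}/2 .$$
With Assumption A, this yields $\operatorname{tr}V_k\ge2ck(p-\sum_i\kappa_i)/n$. Hence $\mathcal R=\infty$. The last assertion follows from $\kappa_i\le\kappa^*$.

**Part 3.** Let $h=\max_iP_{ii}$. The hypothesis gives $v_j(\lambda)\le\lambda(1-h)/h$ for all $j$. If all entries of $\lambda^{(k)}$ are at most $\lambda$, then
$$\lambda_i^{(k+1)}\le\frac{P_{ii}}{1-P_{ii}}\max_jv_j(\lambda)\le\lambda .$$
So $v^{(k)}$ is bounded uniformly in $k$, and $\mathcal R<\infty$. ∎

*Proof of Proposition 1.* A standard net argument gives $\|G\|_{\rm op}\le C$ for all large $n$, almost surely. We argue by induction on the number $k$ of diagonal factors in $M=GD_1\cdots D_kG$.

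Suppose that $\sum_{i\ne j}M_{ij}^4\ge\epsilon n$ for infinitely many $n$. After halving $\epsilon$, we may take the entries of the $D_r$ from a fixed finite grid. The rows and columns of $M$ have bounded norm. So there is $\delta>0$ and there are at least $\delta n$ disjoint pairs $(i,j)$ with $|M_{ij}|\ge\delta$.

Fix an integer $b$. By the induction hypothesis, we can choose $b$ of these pairs, with index set $S$, so that all shorter subproducts of $M$ have off-diagonal entries $o(1)$ on $S\times S$.

Let $M^S$ be the product obtained by setting to zero the entries of each $D_r$ indexed by $S$. On $S\times S$, the difference $M-M^S$ is a sum of products of diagonal matrices and shorter subproducts restricted to $S\times S$. Hence $|M^S_{ij}|\ge\delta/2$ for all $b$ pairs.

Now $M^S_{ij}=x_i^TAx_j/n$, where $A$ does not involve the rows in $S$. Fix the grid matrices and the pairs, and condition on $A$ and on one row of each pair. On the event that $\|Ax_j\|\le C\sqrt n$ for these rows, the probability of all $b$ inequalities is at most $2^b\exp(-b\delta^2n/C)$.

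There are at most $C^nn^{2b}$ choices of grid matrices and pairs. For large $b$ the union bound is summable, and the Borel–Cantelli lemma gives a contradiction. ∎

*Proof of Corollary 1.* The following facts hold almost surely, by the Bai–Yin and Marchenko–Pastur theorems and the Hanson–Wright inequality:

- the extreme eigenvalues of $X^TX/n$ converge to $(1\pm\sqrt\kappa)^2$;
- $\operatorname{tr}(X^TX)^{-1}\to\kappa/(1-\kappa)$;
- $G_{ii}$ and $P_{ii}$ converge to $\kappa$, uniformly in $i$.

With Proposition 1, Assumptions A and B hold. For fixed $k$, the entries of $\lambda^{(k)}$ converge uniformly to the $k$th iterate, started at zero, of
$$\lambda\mapsto\frac\kappa{1-\kappa}\Big\{\frac1{m_\gamma(\lambda)}-\lambda\Big\},$$
and $\operatorname{tr}V_k$ converges to the next iterate. This map is nondecreasing, and its fixed points are the roots of $\lambda m_\gamma(\lambda)=\kappa$. The iterates therefore increase to $\lambda_*$.

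The maximum defining $\kappa_U$ is attained, so (B.1) gives $\kappa_U<\kappa_{\rm MLE}$. ∎

*Proof of Corollary 2.* **Part 1.** We may pass to a subsequence along which the maximal risk converges to a finite limit. Take $\gamma\in(\gamma_1,\gamma_2)$, and project $\hat\theta$ as in Remark 1. The $\Pi$-mass outside $\Theta$ is exponentially small.

Along a further subsequence, the projected estimator is asymptotically unbiased for almost every design sequence. Theorem 1 and Fatou's lemma give the lower bound $\lambda_*(\kappa,\gamma)$. Now let $\gamma\uparrow\gamma_2$, and use the lower semicontinuity of $\lambda_*$.

**Part 2.** Put $a(\gamma)=\mathbb E[Z\sigma(\gamma Z)]$, which is positive and strictly increasing. Given $\eta$ and $Y$, the range of $P$ is spanned by $\eta$ and a uniformly distributed subspace of $\eta^\perp$. Hence, if $\|\theta\|\to\gamma$,
$$n^{-1}\|P(Y-\tfrac12\mathbf 1)\|^2\to\kappa/4+(1-\kappa)a(\gamma)^2$$
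in probability. Inverting this relation gives a consistent estimator $\hat\gamma\in[\gamma_1,\gamma_2]$.

Fix $k$. Run the algorithm with $o_i=0$ and $\gamma_i=\hat\gamma$, and with $\Lambda_i(v)$ replaced by $\kappa v/(1-\kappa)$, so that all weights are equal.

The working responses are Lipschitz in $\omega$. They change by $o(1)(1+|\omega|)$ when their parameters change by $o(1)$, and by $O(1)$ when $Y_i$ is flipped. So this estimator differs from $\hat\theta_k$ by $o_{\rm p}(1)$, and it changes by $o_{\rm p}(1)$ when $\theta$ is rescaled by $1+o(1)$. Its squared norm is at most $Cn/\lambda_{\min}(X^TX)$, which is uniformly integrable.

The estimator is equivariant under rotations. Its risk and squared conditional bias, averaged over $X$, therefore depend only on $\|\theta\|$. The bounds of Theorem 2 thus hold along every sequence with $\|\theta\|\to\gamma$.

The limit of $\operatorname{tr}V_{2k}$ is continuous in $\gamma$, so these bounds are uniform on $\Theta$. That limit is at most $\lambda_*(\kappa,\gamma)$. In turn, $\lambda_*(\kappa,\gamma)\le\lambda_*(\kappa,\gamma_2)<\infty$, because $m_\gamma$ decreases in $\gamma$. Letting $k\to\infty$ slowly enough completes the proof. ∎
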